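# An Information-Theoretic Limit on Pattern-Aware Federated Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Zhang and Tang model concept drift in federated learning (FL) by a Markov chain of distributions, and they suggest improving performance by exploiting the drift pattern. This paper determines how much that can gain for Gaussian concepts and squared loss. We prove a lower bound that holds for each individual chain and for every learner, including one that knows the chain and all its concepts. For every reversible chain, a single forgetting rule that knows neither attains the optimal risk within a factor $O(d)$, plus $O(d\log T/(KNT))$. Here $d$ is the dimension, $T$ is the horizon, and each of $K$ clients receives $N$ samples per slot. The bound does not involve the number of concepts, their separation, or the mixing time. General chains require one more term, linear in the irreversibility of the drift. Examples show that the factor $d$, the additive term, and the linear dependence on irreversibility are all necessary. The main tool is an inequality that converts the norm of a product of transfer operators into a short description of a time series.

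**Index Terms.** Federated learning, concept drift, reversible Markov chains, filtering, lower bounds.

## I. Introduction

An FL system trains a shared model on data that arrive at many clients. When the data distribution drifts, old samples reduce variance but introduce bias, and the system must decide how to use them.

Peng, Zhang and Tang [1] describe the drift by a stationary Markov chain whose states are distributions. They bound the generalization error of a model trained on two consecutive time slots, and compare periodic, gradual and random patterns of Gaussian concepts. They close by proposing *pattern-aware* algorithms as the next step.

Such algorithms appear to have much to gain. A learner that knows the pattern can store the best model for every concept, recognize a concept when it returns, and anticipate transitions. A learner that merely forgets old data can do none of this. Minimax lower bounds do not settle the comparison, since they concern the hardest drift in a class, and a given pattern may be much easier. We therefore ask three questions.

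**Question 1 (Performance Limit).** For a given pattern, how small a risk can a learner achieve if it knows that pattern?

The optimal learner is a nonlinear filter on an arbitrarily large state space. We bound its risk from below by the cost of describing the moving mean with constant pieces.

**Question 2 (Algorithm Design).** Can one algorithm approach this limit for all patterns?

To avoid a logarithmic loss, the lower bound must account for the cost of locating each change in time, and the algorithm must pay no more than that cost.

**Question 3 (Performance-Knowledge Tradeoff).** Which patterns are worth knowing?

In fixed dimension, large gains are possible only when the drift looks different forward and backward in time.

Our contributions are the following.

- *Lower Bound for Every Pattern:* We bound the optimal risk in terms of a block complexity and the irreversibility of the chain, with absolute constants (Theorem 1).
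- *Algorithm Design:* We give a weighted empirical risk minimization (ERM) rule that uses one upload per client per slot. Its risk is at most $O(d)$ times the block complexity (Theorem 2).
- *Tradeoff between Performance and Pattern Knowledge:* For fixed stage lengths and up to a start-up term, the largest gain from knowing a reversible pattern is a factor $\Theta(d)$. For periodic patterns it is unbounded even when $d=1$ (Theorem 3 and Proposition 1).

Section II discusses related work and Section III gives the model. Section IV presents the lower bound, case studies and the algorithm. Section V derives the tradeoff, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Concept Drift in Centralized Machine Learning

Mazzetto and Upfal [2], Huang and Wang [3], and Baby and Wang [4] adapt to unknown drift. The closest of these is [3], which bounds regret by a number of quasi-stationary segments and proves minimax optimality up to logarithmic factors. Our block complexity is a relative of that number. However, their lower bounds do not constrain a learner tailored to one drift process.

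Moon and Weissman [5] construct universal filters that approach the optimal filter asymptotically. Han, Jiang and Wu [6] show that the minimax excess Kullback-Leibler (KL) prediction risk for Gaussian hidden Markov models with $D$ states and bounded means is of order $D(D+d)\log T/T$, for sufficiently large $D$ and $T$. Additive guarantees of this kind are preferable when the horizon is long enough to learn the model. Ours is multiplicative and does not depend on $D$. Khasminskii and Zeitouni [7] find the optimal filtering error of a fixed chain as its transitions become rare, whereas our bound is uniform over chains.

It is known that reversibility restricts motion. Examples include Ball's Markov type inequality [8], the monotonicity of dwell-time densities [9], and thermodynamic uncertainty relations [10]. These motivated Lemma 1, but we do not use them. To our knowledge, Lemma 1 and the resulting comparison with the optimal nonlinear filter are new.

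Several other ingredients are standard: priors on switching sequences [11], [12], risk bounds for tempered posteriors [13], recursive dyadic partitions [14], and bounds on mutual information through prediction error [15] and exponential moments [16]. We prove the forms that we need.

### B. Concept Drift in FL

Jothimurugesan *et al.* [17] cluster drifting clients and maintain several models. Dorn *et al.* [18] choose client-specific windows and prove minimax lower bounds under drift-speed constraints. Kavian *et al.* [19] bound the generalization gap of streaming FL with Markovian data. Neither these works nor [1] bound the gain available from knowing a given pattern.

## III. System Model

### A. FL System under Concept Drift

A *pattern* consists of a transition matrix $P$ on $\{1,\dots,D\}$, a strictly positive stationary law $\nu$, and means $\mu(x)\in\mathbb R^d$. Concept $x$ is the distribution $\mathcal N(\mu(x),\mathrm{Id})$. The means are arbitrary and may coincide, and $P$ need not be irreducible. After whitening, this includes the Gaussian case studies of [1].

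Let $(X_t)_{t\ge0}$ be the stationary chain and write $\mu_t=\mu(X_t)$. In slot $t$, each of $K$ clients draws $N$ fresh independent samples from concept $X_t$. Their overall average is a sufficient statistic. Given the chain, it has law
$$
Y_t\sim\mathcal N(\mu_t,\sigma^2\mathrm{Id}),\qquad \sigma^2=\frac1{KN}.
$$

A *learner* $\mathcal A$ computes a model $W_t\in\mathbb R^d$ from the data of slots $0,\dots,t$. Our lower bounds put no limits on its communication, memory or computation. The loss is $|w-z|^2$, so the excess risk of $w$ on concept $x$ is $|w-\mu(x)|^2$.

We write $c,C$ for positive absolute constants and $a\lesssim b$ for $a\le Cb$. Throughout, $T\ge2$.

### B. Performance Metric

As in [1], a deployed model faces the current concept during a fraction $\tau_1$ of its service and the next concept during a fraction $\tau_2$. Here $\tau_1,\tau_2>0$ and $\tau_1+\tau_2=1$.

**Definition 1 (Stationary Risk).**
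$$
R_T(\mathcal A)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\tau_1|W_t-\mu_t|^2+\tau_2|W_t-\mu_{t+1}|^2\big].
$$
The *pattern-aware optimum* is $R_T^*=\inf_{\mathcal A}R_T(\mathcal A)$, where the infimum is taken after the pattern is fixed.

This is the population part of the Stationary Generalization Error of [1], less the irreducible loss. The generalization gap itself admits no positive lower bound over all learners, because it vanishes for a constant model.

**Definition 2 (Irreversibility).** Let $Q(x,y)=\frac12\big(P(x,y)+\nu(y)P(y,x)/\nu(x)\big)$. The irreversibility of the pattern is
$$
\iota=\sum_{x,y}\nu(x)P(x,y)\log\frac{P(x,y)}{Q(x,y)}\in[0,\log2].
$$

The matrix $Q$ is reversible with respect to $\nu$, and $\iota=0$ exactly when $P$ is reversible. The quantity $\iota$ is the Jensen-Shannon divergence between the laws of $(X_0,X_1)$ and $(X_1,X_0)$, a known measure of time asymmetry [20].

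## IV. Bounding Stationary Risk via KL Divergence and Mutual Information

### A. Lower Bound on the Stationary Risk

We first define the cost of describing a sequence by constant pieces.

**Definition 3 (Block Complexity).** Let $g_0,\dots,g_T\in\mathbb R^d$. A *schedule* consists of lengths $n_1,\dots,n_B\in\{1,2,4,\dots\}$ with sum at least $T$, and values $b_1,\dots,b_B\in\mathbb R^d$. The blocks are placed consecutively from slot 1, and $i(t)$ denotes the block containing $t$. Put $n_0=1$, $b_0=g_0$ and $m_i=\min\{n_i,n_{i-1}\}$. Then $J_T(g)$ is the infimum over schedules of
$$
\sum_{t=1}^T|g_t-b_{i(t)}|^2+\sum_{i=1}^B\Big(1+\Big|\log_2\frac{n_i}{n_{i-1}}\Big|+m_i|b_i-b_{i-1}|^2\Big).\tag{1}
$$
The block complexity of a pattern is
$$
\overline J_T=\frac{\sigma^2}{T}\,\mathbb E\,J_T(\mu_0/\sigma,\dots,\mu_T/\sigma).
$$

A block is charged for its length relative to the preceding block. This is what allows bounds without a multiplicative logarithm.

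**Theorem 1 (Lower Bound on the Stationary Risk).** Every pattern satisfies
$$
R_T^*\ \ge\ \tau_1\tau_2\left[c\,\overline J_T-\frac1{KN}\Big(\iota+\frac{\log T}{T}\Big)\right].
$$

The proof is in Appendix B. It rests on the next lemma, which says that a reversible chain is exponentially unlikely to follow a prescribed sequence of high block complexity.

Let $k(a,b)=e^{-|a-b|^2}$. On $L^2(\nu)$, let $\Gamma_a$ be multiplication by $x\mapsto k(\mu(x),a)$, and put $M_a=Q\Gamma_aQ$.

**Lemma 1 (Products of Transfer Operators).** Let $Q$ be any transition matrix reversible with respect to $\nu$, and let $n$ be a power of two. For all $g_0,\dots,g_n\in\mathbb R^d$,
$$
J_n(g)\ \lesssim\ \log\frac1{\|M_{g_n}\cdots M_{g_1}\|}+\sum_{t=1}^n|g_t-g_{t-1}|^2+\log(2n).
$$

Lemma 1 is proved in Appendix A. It is linked to learning through mutual information. If the risk is small, the data carry little information about the path of the chain. An independent run of $Q$ then has a substantial probability of following that path, provided that $\iota$ is small. Lemma 1 turns this probability into a cheap schedule.

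### B. Case Studies: Three Concept Drift Patterns

Substituting the patterns of [1] into Definition 2 gives the following.

**Corollary 1.** For $D\ge3$, uniform $\nu$ and arbitrary means, Theorem 1 holds with these values of $\iota$.

| Pattern | Transition | $\iota$ |
|---|---|---|
| Periodic | Stay with probability $p$, otherwise advance on a cycle | $(1-p)\log2$ |
| Gradual | Advance on a cycle with probability $p$, otherwise retreat | $p\log(2p)+(1-p)\log(2-2p)$ |
| Random | Move to a uniform state | $0$ |

Slowing the drift to $(1-\varepsilon)\mathrm{Id}+\varepsilon P$ multiplies $\iota$ by $\varepsilon$. Random walks on weighted undirected graphs have $\iota=0$. These include nearest-neighbor drift along a line with arbitrary state-dependent biases.

### C. Algorithm Design

ERM with fixed weights $\alpha$ and $1-\alpha$ on two slots has risk at least $d\sigma^2/2$, however slow the drift is. We instead let the data determine how much history is used.

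**Algorithm 1: Multiscale Forgetting (MSF).** In every slot, each client uploads its sample mean, and the server averages these to obtain $Y_t$. The server treats each coordinate separately, as follows.

1. Set $W_0=Y_0$, $n_0=1$ and $\phi_0=Y_0$.
2. Define a prior $\Omega$ on sequences $(\theta_t)_{t\ge1}$. For $i=1,2,\dots$, draw a power of two $n_i$ with probability proportional to $\min\{n_i/n_{i-1},n_{i-1}/n_i\}$. Then draw $\phi_i\sim\mathcal N(\phi_{i-1},\sigma^2/m_i)$. Put $\theta_t=\phi_{i(t)}$.
3. In slot $t\ge1$, deploy
$$
W_t=\frac{\mathbb E_\Omega\big[\theta_t\exp\big(-\sum_{s=1}^t|Y_s-\theta_s|^2/(4\sigma^2)\big)\big]}{\mathbb E_\Omega\big[\exp\big(-\sum_{s=1}^t|Y_s-\theta_s|^2/(4\sigma^2)\big)\big]}.\tag{2}
$$

Conditional on the block lengths, (2) is a Kalman filter for a random walk. Each coordinate of $W_t$ is therefore a convex combination of past slot averages, so MSF is weighted ERM with data-dependent weights. It uses no knowledge of the pattern, the horizon or the stage lengths.

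**Theorem 2 (Upper Bound for MSF).** Every pattern satisfies $R_T(\mathrm{MSF})\le Cd\,\overline J_T$.

The proof is in Appendix C.

## V. Tradeoffs between System Performance and Pattern Knowledge

### A. Performance-Knowledge Tradeoff

Combining Theorems 1 and 2 gives our main result.

**Theorem 3 (Value of Knowing the Pattern).** For every pattern and all $K,N,T$,
$$
R_T^*\ \le\ R_T(\mathrm{MSF})\ \le\ Cd\left[\frac{R_T^*}{\tau_1\tau_2}+\frac1{KN}\Big(\iota+\frac{\log T}{T}\Big)\right].\tag{3}
$$

Fix $d$ and the stage lengths, and suppose that the drift is reversible. Up to the start-up term, storing models, identifying concepts and forecasting transitions can together improve on MSF by only a constant factor. In the same sense, $\overline J_T$ gives the order of the optimal risk for every such pattern. This holds even when the chain has far more states than could be visited in $T$ slots.

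### B. Tightness of the Tradeoff

**Proposition 1 (Necessity of Each Term).** Let $\mathcal A$ be any learner chosen before the pattern. It may depend on $T,d,K,N,\tau_1$ and $\tau_2$.

(a) If $T=m^2$ for an integer $m\ge(d+1)^2$, some reversible pattern has
$$
R_T(\mathcal A)\ge cd\Big(R_T^*+\sigma^2\frac{\log T}{\sqrt T}\Big).
$$

(b) Let $d=1$, $\varepsilon\in(0,1]$ and $m\in\{1,2,\dots\}$. For all $T\ge T_0(m,\varepsilon)$, some pattern has
$$
\iota=\varepsilon\log2,\qquad R_T^*\le C\varepsilon\sigma^2/m^3,\qquad R_T(\mathcal A)\ge c\varepsilon\sigma^2/m.
$$
For $\varepsilon=1$, this pattern is periodic.

(c) Some pattern with one concept has $R_T^*=0$ and $R_T(\mathcal A)\ge cd\sigma^2\log T/T$.

The proof is in Appendix D. Since $\log T/\sqrt T$ dominates the start-up term, part (a) shows that the factor $d$ multiplying $R_T^*$ in (3) is optimal. Part (c) shows that the start-up term is optimal.

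Part (b) shows that periodic drift permits unbounded gains. Moreover, suppose that a bound $R_T(\mathcal A)\le\gamma R_T^*+\sigma^2(F(\iota)+o(1))$ holds uniformly over patterns as $T\to\infty$, with $\gamma\ge1$. Taking $m$ to be a large multiple of $\sqrt\gamma$ forces $F(\iota)\ge c\iota/\sqrt\gamma$. The dependence on $\iota$ in (3) therefore cannot be better than linear.

## VI. Conclusion

We determined the value of pattern knowledge in the Gaussian drift model of [1]. Under reversible drift, the largest gain over a fixed forgetting rule is of order $d$, apart from a start-up cost. Larger gains require irreversibility.

The results concern squared loss, Gaussian concepts with a common covariance, and clients that share the current concept. We have not optimized the constants, the dependence on the stage lengths, or the server's computation. Other losses and heterogeneous clients remain open.

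## Appendix A: Proof of Lemma 1

Write $h=1-k$ and $H_a=\mathrm{Id}-M_a$. Since $Q$ is a self-adjoint contraction, both $M_a$ and $H_a$ lie between $0$ and $\mathrm{Id}$.

The Gaussian kernel is positive definite. Taking a Schur complement in its Gram matrix at three points $z,a,g$ gives
$$
\big(k(z,g)-k(z,a)k(a,g)\big)^2\le\big(1-k(z,a)^2\big)\big(1-k(a,g)^2\big)\le4h(z,a)h(a,g).\tag{4}
$$

**Lemma 2.** For all $a,g\in\mathbb R^d$ and $v\in L^2(\nu)$,
$$
\langle H_aM_gv,M_gv\rangle\le\big(1+8h(a,g)\big)\langle H_av,v\rangle.
$$

*Proof.* Put $M=M_a$, $H=H_a$, $\beta=k(a,g)$ and $r=(M_g-\beta M)v$. By (4),
$$
\|r\|^2\le4h(a,g)\langle(\mathrm{Id}-\Gamma_a)Qv,Qv\rangle\le4h(a,g)\langle Hv,v\rangle.
$$
Expanding $M_gv=\beta Mv+r$, we obtain
$$
\begin{aligned}
\langle HM_gv,M_gv\rangle&=\beta^2\langle HM^2v,v\rangle+2\beta\langle HMv,r\rangle+\langle Hr,r\rangle\\
&\le\langle HM^2v,v\rangle+\|HMv\|^2+2\|r\|^2.
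\end{aligned}
$$
Finally, $HM^2+H^2M^2\le H$, because $(1-x)^2(1+x)\le1$ on $[0,1]$. ∎

We now construct a schedule in four steps.

**Step 1: Energies along the product.** The product is nonzero, since each factor preserves strictly positive functions. Choose a unit vector $v_0$ attaining its norm, and define
$$
\kappa_t=-\log\|M_{g_t}v_{t-1}\|^2,\qquad v_t=\frac{M_{g_t}v_{t-1}}{\|M_{g_t}v_{t-1}\|},\qquad f_t(a)=\langle H_av_t,v_t\rangle.
$$
Then $\kappa_t\ge0$ and $\sum_t\kappa_t=2\log(1/\|M_{g_n}\cdots M_{g_1}\|)$. We claim that, for all $a,b\in\mathbb R^d$,
$$
f_t(a)\le e^{\kappa_t+8h(a,g_t)}f_{t-1}(a),\tag{5}
$$
$$
f_{t-1}(g_t)\le1-e^{-\kappa_t}\le\kappa_t,\tag{6}
$$
$$
h(a,b)\le2f_t(a)+2f_t(b),\tag{7}
$$
$$
f_{t-1}(a)\le e^{-2\kappa_t}/8\quad\Longrightarrow\quad|a-g_t|^2\le6\big(\kappa_t+f_{t-1}(a)\big).\tag{8}
$$

Lemma 2 gives (5), and $M_{g_t}^2\le M_{g_t}$ gives (6).

For (7), let $p_t(x)=\nu(x)(Qv_t)(x)^2$. These weights sum to at most one, and
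$$
f_t(a)=1-\sum_xp_t(x)+\sum_xp_t(x)h(\mu(x),a).
$$
Since $1-e^{-s}$ is increasing and subadditive, $h(a,b)\le2h(z,a)+2h(z,b)$ for every $z$. Sum this against $p_t$ with $z=\mu(x)$, and use $h\le1$ for the missing mass.

For (8), the first inequality in (4) gives $k(z,g_t)\le k(a,g_t)+\sqrt{2h(z,a)}$. Summing against $p_{t-1}$ and using (6) and Cauchy-Schwarz yields
$$
e^{-\kappa_t}\le k(a,g_t)+\sqrt{2f_{t-1}(a)}\le k(a,g_t)+e^{-\kappa_t}/2.
$$
Thus $|a-g_t|^2\le\kappa_t+\log2$, which suffices if $\kappa_t\ge1$. Otherwise $|a-g_t|^2\le2$, so $|a-g_t|^2\le3h(a,g_t)$, and (6) and (7) apply.

**Step 2: A center and a time scale.** Put
$$
F_t=f_t+1/n,\qquad c_t=\kappa_t+1/n,\qquad \Lambda=\sum_{t=1}^nc_t+\log(2n).
$$
It suffices to find a schedule of cost $\lesssim\Lambda+\sum_t|g_t-g_{t-1}|^2$.

Set $a_0=g_0$. Call $t$ a *move* if $F_{t-1}(g_t)\le F_{t-1}(a_{t-1})/2$. At a move, set $a_t=g_t$. Otherwise, set $a_t=a_{t-1}$. Let $u_t=F_t(a_t)\in[1/n,2]$.

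In either case, $F_{t-1}(a_t)\le2F_{t-1}(g_t)\le2c_t$. Hence $h(a_t,g_t)\le6c_t$ by (7), and $u_t\le e^{49c_t}F_{t-1}(a_t)$ by (5). It follows that
$$
u_t\le\min\{2,2c_te^{49c_t}\}\lesssim c_t,\qquad
\log\frac{u_t}{u_{t-1}}\le49c_t-(\log2)\mathbf 1\{t\text{ is a move}\}.
$$
Since $\log(u_n/u_0)\ge-\log(2n)$, both the number of moves and $\sum_t|\log(u_t/u_{t-1})|$ are $\lesssim\Lambda$.

Define the inverse time scale $z_t=\min\{1,8e^{2\kappa_t}u_{t-1}\}$. The preceding bounds and $z_t\le\kappa_t+8e^2u_{t-1}$ give
$$
\#\{\text{moves}\}+\sum_{t=1}^nz_t+\sum_{t=2}^n\Big|\log\frac{z_t}{z_{t-1}}\Big|\lesssim\Lambda.\tag{9}
$$

If $z_t<1$, then (8) applies to $a_t$, because $f_{t-1}(a_t)\le u_{t-1}$. Also, (7) gives $h(a_t,a_{t-1})\le4u_{t-1}\le z_t/2$. Using $-\log(1-s)\le2s$ on $[0,1/2]$, we conclude that
$$
z_t<1\quad\Longrightarrow\quad|g_t-a_t|^2\le18c_t\ \text{ and }\ |a_t-a_{t-1}|^2\le z_t.\tag{10}
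$$

**Step 3: Block lengths.** Starting from $\{1,\dots,n\}$, recursively halve an interval $U$ with $|U|\ge2$ whenever
$$
\max_{t\in U}z_t\ge\frac1{|U|}\qquad\text{or}\qquad\sum_{\text{moves }t\in U}\sqrt{z_t|U|}>1.
$$
Each halved interval is of one of three kinds.

1. *It has $\min_Uz\ge1/(2|U|)$.* Charge $1/|U|$ to each slot of $U$. Slot $t$ receives at most $\sum_{2^j\ge1/(2z_t)}2^{-j}\le4z_t$ in total. So there are at most $4\sum_tz_t$ such intervals.

2. *It has $\min_Uz<1/(2|U|)$ and $\max_Uz\ge1/|U|$.* The linear interpolation of $\log z_t$ crosses the band $[-\log(2|U|),-\log|U|]$ within $U$. Intervals of equal length are disjoint, and bands for different lengths have disjoint interiors. So there are at most $\sum_t|\log(z_t/z_{t-1})|/\log2$ such intervals.

3. *It has $\max_Uz<1/|U|$.* Charge $\sqrt{z_t|U|}$ to each move in $U$. These charges sum to more than one. Move $t$ receives at most $\sum_{2^j<1/z_t}\sqrt{z_t2^j}\le4$ in total. So there are at most four such intervals per move.

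By (9), the number of halvings is $\lesssim\Lambda$. Take the leaves of the resulting tree, in order, as the blocks.

For $i\ge2$, $|\log_2(n_i/n_{i-1})|$ is at most the tree distance between consecutive leaves. Visiting the leaves in order uses each edge at most twice. Together with $n_1\le n$, this gives
$$
B+\sum_{i=1}^B|\log_2(n_i/n_{i-1})|\lesssim\Lambda.
$$

**Step 4: Block values.** Give a singleton block $\{t\}$ the value $g_t$. Give a longer block $U$ the value $a_{\max U}$. Such a block was not halved, so (10) holds throughout it and
$$
\sum_{t\in U}|a_t-a_{t-1}|\le\sum_{\text{moves }t\in U}\sqrt{z_t}\le|U|^{-1/2}.\tag{11}
$$
Its approximation error is therefore at most $36\sum_{t\in U}c_t+2$. The total error $E=\sum_t|g_t-b_{i(t)}|^2$ is thus $\lesssim\Lambda$.

If $m_i\ge2$, then (11) gives $m_i|b_i-b_{i-1}|^2\le1$. If $m_i=1$ and block $i$ starts at $t$, then
$$
|b_i-b_{i-1}|^2\le3\big(|b_i-g_t|^2+|g_t-g_{t-1}|^2+|g_{t-1}-b_{i-1}|^2\big).
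$$
Hence $\sum_im_i|b_i-b_{i-1}|^2\le B+6E+3\sum_t|g_t-g_{t-1}|^2$. Every term of (1) now has the required bound. ∎

## Appendix B: Proof of Theorem 1

In this and the remaining appendices, divide all data by $\sigma$, so that $\sigma=1$. We use the Gibbs variational inequality: for probability measures $\Omega,\Omega'$ and a function $\varphi$ bounded below,
$$
-\log\mathbb E_\Omega e^{-\varphi}\le\mathbb E_{\Omega'}\varphi+D_{\rm KL}(\Omega'\|\Omega).\tag{12}
$$

**Step 1: Consequences of small risk.** By sufficiency, the optimal model is $W_t^*=\mathbb E[\tau_1\mu_t+\tau_2\mu_{t+1}\mid Y_0,\dots,Y_t]$. Its risk in slot $t$ is nonincreasing in $t$, since the chain is stationary and a learner may ignore $Y_0$.

Let $n$ be the least power of two with $2n\ge T$. Put $T'=2n+2\le2T$ and $\rho=TR_T^*/(\tau_1\tau_2)$. Then $T'R_{T'}^*\le2TR_T^*$, and so
$$
\mathbb E|W_0^*-\mu_0|^2+\sum_{t=1}^{T'}\mathbb E|W_{t-1}^*-\mu_t|^2\le2\rho,\qquad
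\sum_{t=1}^{T'}\mathbb E|\mu_t-\mu_{t-1}|^2\le2\rho.\tag{13}
$$
The second bound uses $\tau_1|w-a|^2+\tau_2|w-b|^2\ge\tau_1\tau_2|a-b|^2$.

**Step 2: Mutual information.** Let $X$ and $Y$ denote the sequences over slots $0,\dots,T'$. Use $\mathcal N(W_{t-1}^*,\mathrm{Id})$ as a reference law for $Y_t$ given the past. The chain rule gives
$$
I(X;Y)\le I(X_0;Y_0)+\frac12\sum_{t=1}^{T'}\mathbb E|W_{t-1}^*-\mu_t|^2\le I(X_0;Y_0)+\rho.\tag{14}
$$

The term $I(X_0;Y_0)$ can be close to $\log D$, so we will need to cancel it. Put $q(a)=\sum_x\nu(x)k(\mu(x),a)^2$ and $w_a(x)=\nu(x)k(\mu(x),a)^2/q(a)$. By data processing,
$$
D_{\rm KL}\big(\mathcal N(a,\mathrm{Id})\,\|\,\mathrm{Law}(Y_0)\big)\le D_{\rm KL}(w_a\|\nu)+\frac12\sum_xw_a(x)|a-\mu(x)|^2\le-\log q(a).
$$
Averaging over $a=\mu_0$ yields
$$
I(X_0;Y_0)\le\mathbb E[-\log q(\mu_0)].\tag{15}
$$

**Step 3: Comparison with the reversible chain.** Let $\mathbb Q$ be the law of the stationary $Q$-chain on slots $0,\dots,T'$. For $g=(g_0,\dots,g_{n+1})$, define
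$$
Z(g)=\mathbb E_{\widetilde X\sim\mathbb Q}\exp\Big(-\sum_{j=0}^{n+1}|\mu(\widetilde X_{2j})-g_j|^2\Big).
$$
The Markov property and reversibility give
$$
Z(g)=\big\langle Q\Gamma_{g_{n+1}}\mathbf1,\ M_{g_n}\cdots M_{g_1}Q\Gamma_{g_0}\mathbf1\big\rangle
\le\sqrt{q(g_0)q(g_{n+1})}\,\|M_{g_n}\cdots M_{g_1}\|.\tag{16}
$$

Take $G_j=\mu_{2j}$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. For each value of $(X,Y)$, apply (12) with $\Omega=\mathbb Q$ and $\Omega'=\mathrm{Law}(X\mid Y)$. Since $D_{\rm KL}(\mathrm{Law}(X)\|\mathbb Q)=T'\iota$, averaging gives
$$
\mathbb E[-\log Z(G)]\le I(X;Y)+T'\iota+\sum_{j=0}^{n+1}\mathbb E|\mu(X'_{2j})-\mu_{2j}|^2.\tag{17}
$$
The last sum equals $2\sum_j\mathbb E|\mu_{2j}-\mathbb E[\mu_{2j}\mid Y]|^2$, which is at most $4\rho$ by (13).

Both $G_0$ and $G_{n+1}$ have the law of $\mu_0$. By (15), the endpoint factors in (16) therefore cancel $I(X_0;Y_0)$. Combining (14)–(17), we obtain
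$$
\mathbb E\log\frac1{\|M_{G_n}\cdots M_{G_1}\|}\le5\rho+2T\iota.
$$

**Step 4: Returning to all slots.** By (13), $\sum_{j=1}^n\mathbb E|G_j-G_{j-1}|^2\le4\rho$. Lemma 1 now gives $\mathbb EJ_n(G)\lesssim\rho+T\iota+\log T$.

Double every block length in a schedule for $G$, so that slots $2j-1$ and $2j$ receive the value assigned to $G_j$. Comparing the terms of (1) gives
$$
J_T(\mu_0,\dots,\mu_T)\le3J_n(G)+2\sum_{t=1}^{2n}|\mu_t-\mu_{t-1}|^2+1.
$$
Taking expectations yields $T\overline J_T\lesssim\rho+T\iota+\log T$. Restoring $\sigma$ and rearranging proves the theorem. ∎

## Appendix C: Proof of Theorem 2

The following is a sequential form of the tempered-posterior bound of [13].

**Lemma 3.** Let $Y_t=g_t+\xi_t$, where $g$ is deterministic and the $\xi_t$ are independent standard Gaussian vectors. Define $W_t$ by (2), with $\sigma=1$ and any fixed prior $\Omega$. For every fixed probability measure $\Omega'$,
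$$
\sum_{t=1}^T\mathbb E|W_t-g_t|^2\le2\,\mathbb E_{\Omega'}\sum_{t=1}^T|\theta_t-g_t|^2+8D_{\rm KL}(\Omega'\|\Omega).
$$

*Proof.* Put $e_t=\theta_t-g_t$ and $\ell_t=|e_t|^2/4-\langle\xi_t,e_t\rangle/2$. Let $\Omega_0=\Omega$, let $L_t=-\log\mathbb E_{\Omega_{t-1}}e^{-\ell_t}$, and let $d\Omega_t=e^{L_t-\ell_t}d\Omega_{t-1}$. Then $W_t=\mathbb E_{\Omega_t}\theta_t$. Jensen's inequality gives
$$
\tfrac18|W_t-g_t|^2\le\log\mathbb E_{\Omega_t}e^{|e_t|^2/8}
=L_t+\log\mathbb E_{\Omega_{t-1}}e^{\langle\xi_t,e_t\rangle/2-|e_t|^2/8}.
$$
Since $\xi_t$ is independent of $\Omega_{t-1}$, the argument of the last logarithm has mean one. That logarithm thus has nonpositive mean. Finally, $\sum_tL_t=-\log\mathbb E_\Omega e^{-\sum_t\ell_t}$. Apply (12) and take expectations. ∎

To prove Theorem 2, condition on the path and write $g_t=\mu_t$. Fix a schedule for $g$ and consider one coordinate.

Let $\Omega'$ use the scheduled lengths, draw $\phi_i\sim\mathcal N(b_i,1/n_i)$ independently for $1\le i\le B$, and then continue according to the prior. Its expected approximation error is at most $\sum_t|g_t-b_{i(t)}|^2+B$.

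We bound its KL divergence from the prior by the chain rule. Length $n_i$ contributes at most $\log3+|\log(n_i/n_{i-1})|$. After averaging over $\phi_{i-1}$, value $\phi_i$ contributes
$$
\frac12\Big[\log\frac{n_i}{m_i}+\frac{m_i}{n_i}-1+\frac{m_i}{n_{i-1}}+m_i|b_i-b_{i-1}|^2\Big]
\le\frac12\Big[\Big|\log\frac{n_i}{n_{i-1}}\Big|+1+m_i|b_i-b_{i-1}|^2\Big].
$$
This includes $i=1$, because $\phi_0=Y_0\sim\mathcal N(b_0,1/n_0)$.

Apply Lemma 3 conditionally on $Y_0$, and then average. The total error of this coordinate in slots $1,\dots,T$ is at most a constant times (1). Slot 0 adds one, which is also at most (1). Summing over coordinates and optimizing the schedule gives
$$
\sum_{t=0}^T\mathbb E|W_t-g_t|^2\lesssim d\,J_T(g).
$$

The triangle inequality gives $\sum_{t=1}^T|g_t-g_{t-1}|^2\le6J_T(g)$ and
$$
|W_t-g_{t+1}|^2\le2|W_t-g_t|^2+2|g_{t+1}-g_t|^2.\tag{18}
$$
Thus both stages have total error $\lesssim dJ_T(g)$. Averaging over the path completes the proof. ∎

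## Appendix D: Proof of Proposition 1

A learner that knows the pattern can apply Lemma 3 to slots $0,\dots,T-1$, with the true law of $(\mu_t)$ as its prior. Take $\Omega'$ to be the point mass at the realized sequence and use (18). With $\mathsf H$ denoting Shannon entropy, this gives
$$
R_T^*\le\frac{16}T\,\mathsf H(X_0,\dots,X_{T-1})+2\,\mathbb E|\mu_1-\mu_0|^2.\tag{19}
$$
In each lower bound below, we draw the means at random and reveal the entire state path to $\mathcal A$. Revealing the path can only reduce the Bayes risk.

**(a)** Let $D=4T$ and let $\nu$ be uniform. In each slot, the chain redraws its state uniformly with probability $1/m$ and otherwise stays. This chain is reversible. Draw the means independently from $\mathcal N(0,\mathrm{Id}/d)$.

The entropy in (19) is $\lesssim\log D+T\log(mD)/m$. Averaged over the means, the last term is at most $4/m$. Hence the average of $R_T^*$ is $\lesssim(\log m)/m$.

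Let $A_t$ count the visits to state $X_t$ in slots $0,\dots,t$. Given the path and the data through slot $t$, the total posterior variance of $\mu_t$ is $d/(d+A_t)$. Its expectation bounds from below the average error of both $W_t$ and $W_{t-1}$ as estimates of $\mu_t$.

Let $1\le r\le m\le t\le T$. We have $A_t=r$ if the chain draws an unvisited state in slot $t-r+1$ and makes no further draw through slot $t$. Therefore
$$
\Pr(A_t=r)\ge\frac1m\cdot\frac34\cdot\Big(1-\frac1m\Big)^{r-1}\ge\frac3{4em}.
$$
Since $m\ge(d+1)^2$,
$$
\mathbb E\frac d{d+A_t}\ge\frac{3d}{4em}\log\frac{d+m+1}{d+1}\ge\frac{3d\log m}{8em}.
$$
At least three quarters of the slots satisfy $t\ge m$. The average of $R_T(\mathcal A)$ is thus at least $cd$ times the average of $R_T^*+\log T/\sqrt T$. Some choice of means satisfies the claim.

**(b)** Take a deterministic cycle of length $D=2mT$ with total stationary mass $\varepsilon$. If $\varepsilon<1$, add an isolated absorbing state with mean zero and mass $1-\varepsilon$. Then $\iota=\varepsilon\log2$.

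Divide the cycle into arcs of length $2m$. On each arc, use the means
$$
s\,m^{-3/2}\min\{r,2m-r\},\qquad r=0,\dots,2m-1,
$$
with an independent uniform sign $s$ for each arc. The squared means on an arc sum to $(2m^3+m)/(3m^3)\in[2/3,1]$.

Consecutive means on the cycle differ by $m^{-3/2}$, and $X_0$ determines the path. For every choice of signs, (19) gives
$$
R_T^*\le\frac{16\log(D+1)}T+\frac{2\varepsilon}{m^3},
$$
which is $\lesssim\varepsilon/m^3$ for large $T$.

No state of the cycle is visited twice in slots $0,\dots,T$. Given the path, the data about each sign amount to a Gaussian observation with signal-to-noise ratio at most one. Every estimate of that sign therefore has mean squared error at least some absolute constant $c_0>0$. In both stages, the average error is at least $c_0\mathbb E\mu_t^2\ge c_0\varepsilon/(3m)$. Some choice of signs satisfies the claim.

**(c)** Take $D=1$, so that $R_T^*=0$, and draw the mean from $\mathcal N(0,\mathrm{Id})$. Its total posterior variance after slot $t$ is $d/(t+2)$. Averaging over $0\le t<T$ proves the claim. ∎

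## References

[1] F. Peng, M. Zhang, and M. Tang, "An information-theoretic analysis for federated learning under concept drift," arXiv:2506.21036, 2025.

[2] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," *NeurIPS*, 2023.

[3] C. Huang and K. Wang, "A stability principle for learning under non-stationarity," arXiv:2310.18304, 2023.

[4] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," *NeurIPS*, 2019.

[5] T. Moon and T. Weissman, "Universal filtering via hidden Markov modeling," arXiv:cs/0605077, 2006.

[6] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[7] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, 1996.

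[8] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, 1992.

[9] S. Kijima and H. Kijima, "Statistical analysis of channel current from a membrane patch I," *J. Theor. Biol.*, 1987.

[10] A. C. Barato and U. Seifert, "Thermodynamic uncertainty relation for biomolecular processes," *Phys. Rev. Lett.*, 2015.

[11] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, 1996.

[12] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," arXiv:1311.6536, 2013.

[13] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

[14] D. L. Donoho, "CART and best-ortho-basis: A connection," *Ann. Statist.*, 1997.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

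[16] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, 1997.

[17] E. Jothimurugesan, K. Hsieh, J. Wang, G. Joshi, and P. B. Gibbons, "Federated learning under distributed concept drift," *AISTATS*, 2023.

[18] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[19] M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko, and A. Zaidi, "On the generalization gap of streaming federated learning with Markovian data," arXiv:2610.38686, 2026.

[20] E. H. Feng and G. E. Crooks, "Length of time's arrow," *Phys. Rev. Lett.*, 2008.
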